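# Optimal Runtime on OneMinMax for a Mutation-Only NSGA-II with Six Individuals and an Archive

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective evolutionary algorithms are often run with a small population and an archive that records the best solutions seen. For the NSGA-II, the known guarantees for computing a whole Pareto front in this way rely on one-point crossover. Doerr, Krejca, and Wietheger doubted that a constant population can succeed without it. We prove that it can.

We study the NSGA-II with population size six, one bit-wise mutation per parent, and the classic crowding distance computed from one common sorting for both objectives. From every initial population, its archive covers the Pareto front of OneMinMax within $O(n\log n)$ expected function evaluations. This is optimal among unary unbiased algorithms. On OneJumpZeroJump with constant gap size $k\ge2$, it needs $O(n^k)$ expected evaluations. The reason is that the classic crowding distance never lets the population settle, so the six individuals sweep the front again and again. With the current crowding distance, which was introduced to avoid uneven populations, the expected runtime on OneMinMax is $n^{\Omega(n)}$ for every constant population size $N\ge4$.

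## 1 Introduction

Problems with conflicting objectives have many optimal trade-offs, which together form the *Pareto front*. Multi-objective evolutionary algorithms (MOEAs) are a standard tool for computing it, and the NSGA-II [DPAM02] is the most widely used among them.

The first runtime analyses of the NSGA-II require a population larger than the front [ZD23, DQ23a]. This is costly. On OneMinMax (OMM), it leads to $\Theta(n^2\log n)$ function evaluations [DQ23b], although either objective alone can be optimized in $O(n\log n)$.

Two remedies are known for the NSGA-II. Bian, Ren, Li, and Qian [BRLQ24] use a constant population and an archive. Their proof creates the Pareto optima by one-point crossover with $0^n$ and $1^n$. Doerr, Krejca, and Wietheger [DKW25] instead let the population grow during the run. In support of this design, they voice strong doubts that a constant population with an archive can solve OMM or OneJumpZeroJump (OJZJ$_k$) without this crossover.

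There is good reason for such doubts. Mutation makes short steps, and selection aims at an even spread. A few evenly spread individuals are far from most of the front, and archived solutions are never used as parents. However, the classic NSGA-II need not keep an even spread. It computes all crowding distances once and then removes many individuals together, which can open large holes. This is usually regarded as a defect, and the *current crowding distance* repairs it [KD06, ZD25].

**Our contribution.** We show that this defect can make a constant population asymptotically optimal. Our results concern Algorithm 1, in which each parent creates one offspring by bit-wise mutation and both objectives use the same sorting.

- With population size six, the archive covers the front of OMM in $O(n\log n)$ evaluations from any initial population (Theorem 1).
- The same algorithm needs $O(n^k)$ expected evaluations on OJZJ$_k$ for constant $k\ge2$ (Theorem 4). This is a logarithmic factor below the best guarantee in [DKW25], and no growth schedule has to be chosen.
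- With the current crowding distance and any constant population size $N\ge4$, an evenly spread population freezes on OMM. The expected runtime is then $n^{\Omega(n)}$ (Theorem 5).

The key step is Lemma 3. Once the six individuals include both ends of the front of OMM, every Pareto optimum is generated with constant probability within the next $O(n)$ iterations, whatever the current state is. We prove this for population size six only. Larger constant sizes remain open.

| NSGA-II variant | OMM | OJZJ$_k$ |
|---|---|---|
| static, population of linear size [ZD23, DQ23a, DQ23b] | $\Theta(n^2\log n)$ | $\Theta(n^{k+1})$ |
| dynamic with longer initial phase, optimal parameters [DKW25] | $O(n\log n)$ | $O(n^k\log n)$ |
| constant population, archive, one-point crossover [BRLQ24] | $O(n\log n)$ | – |
| Algorithm 1, $N=6$ (Theorems 1 and 4) | $\Theta(n\log n)$ | $\Theta(n^k)$ |
| Algorithm 1 with current crowding distance, constant $N\ge4$ (Theorem 5) | $n^{\Omega(n)}$ | – |

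*Table 1: Function evaluations from a random initial population, for constant $k\ge2$. The second row holds with high probability, and the others hold in expectation.*

## 2 Related Work

The closest results are those of [BRLQ24] and [DKW25] described above. Opris [Opr26] studies another dynamic NSGA-II, whose population also ends up holding the whole front.

Several results on other MOEAs suggest that bit-wise mutation and a small population are not enough, even with an archive. The MOEA/D with few subproblems struggles to fill the gaps between their optima on OMM unless the mutation is heavy-tailed [DKW24]. The SMS-EMOA with two individuals and an archive needs $n^{\Omega(n)}$ expected time on OJZJ$_k$ for $k\le n/8$ [RLLQ25b]. It becomes efficient when archived solutions are reused as parents [RLLQ25b], or when crossover and a stochastic population update are added [RLLQ25a]. Our algorithm uses none of these devices.

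Kukkonen and Deb [KD06] and Zheng and Doerr [ZD25] observed that the classic crowding distance can create large empty intervals. We follow [ZD25, DKW25] in describing a population by its empty intervals and in using that long ones shrink. We approximate this shrinking by differential equations, a standard method [Wor95]. What is new is the use of the repeated creation of long intervals to reach every point of the front.

## 3 Preliminaries

Let $[i..j]=[i,j]\cap\mathbb Z$. We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$. An individual *strictly dominates* another if it is at least as good in both objectives and better in one. It is *Pareto-optimal* if no individual strictly dominates it. The objective values of the Pareto-optimal individuals form the Pareto front. The *position* of an individual $x$ is its number of ones $|x|_1$. Throughout, $n$ is sufficiently large.

**The OneMinMax Benchmark.** We have $\mathrm{OMM}(x)=(n-|x|_1,|x|_1)$ [GL10]. Every individual is Pareto-optimal.

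**The OneJumpZeroJump Benchmark.** The first objective of OJZJ$_k$ [DZ21] is $k+|x|_1$ if $|x|_1\le n-k$ or $x=1^n$, and it is $n-|x|_1$ otherwise. The second objective is the same with zeros and ones exchanged. The Pareto-optimal positions are $\{0,n\}\cup[k..n-k]$, and such a position $i$ has objective value $(k+i,\,n+k-i)$.

We assume that $k\ge2$ is a constant, on which hidden constants may depend. To treat both benchmarks together, we set $k=0$ for OMM.

**Runtime.** The runtime $F$ is the number of function evaluations until every value of the Pareto front has been generated, and is thus in the archive.

**Empty Intervals.** The *empty intervals* of a population with positions $x_1\le\dots\le x_N$ are the $N-1$ intervals $[x_i,x_{i+1}]$. We write $|I|$ for the length of an interval $I$, which may be zero.

Let $\ell=x_1$ and $r=x_N$. A population is *spanning* if all its individuals are Pareto-optimal, $\ell\le k$, and $r\ge n-k$. For OMM, this means that it contains $0^n$ and $1^n$.

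## 4 The Classic NSGA-II with an Archive

**Algorithm 1** (population size $N$).

1. Choose a population $P_0$ of $N$ individuals, by default uniformly at random.
2. For $t=0,1,2,\dots$:
   - Each parent in $P_t$ creates one offspring by flipping each bit independently with probability $1/n$.
   - Select $P_{t+1}$ as the best $N$ parents and offspring, first by non-dominated sorting and then by crowding distance. Break remaining ties uniformly at random.

The archive stores the non-dominated values among all evaluated individuals, with one solution for each. It has no influence on the run.

**Non-dominated sorting.** The first front consists of the parents and offspring that no parent or offspring strictly dominates. Later fronts are obtained by removing the earlier ones and repeating. Fronts are accepted in order. From the first front that does not fit completely, the individuals with the largest crowding distances are taken.

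**Crowding distance.** A front is sorted by the first objective, with ties ordered arbitrarily. The reverse of this list is used for the second objective. This is the *fixed sorting* of [BQ22, DQ23b]. The two outer entries have infinite crowding distance. An inner entry receives the difference between its two neighbors in each objective, normalized by the range of that objective in the front and summed over both objectives.

The classic algorithm computes these values once per iteration. The variant with *current crowding distance* removes one individual with the smallest value at a time and recomputes the values after each removal.

Suppose that $P_t$ is spanning. Then every offspring that is not Pareto-optimal is strictly dominated by the parent at $\ell$ or the parent at $r$. So the first front consists of all parents and all Pareto-optimal offspring. We call this front, sorted by position, *the list*. Up to a common factor, which we drop,

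$$\text{the crowding distance of an inner entry is the distance between the positions of its two neighbors.}\tag{1}$$

Hence $P_{t+1}$ is spanning too. The multiset of positions is a Markov chain. It does not depend on how ties are sorted, and it is symmetric under $i\mapsto n-i$.

## 5 Sweeping the Front with Six Individuals

### Performance Guarantees for OMM

**Theorem 1.** *Consider Algorithm 1 with $N=6$, the classic crowding distance, and an arbitrary initial population, optimizing OMM. Then $F=O(n\log n)$, both in expectation and with probability $1-O(1/n)$. For a random initial population, $E[F]=\Theta(n\log n)$.*

Every unary unbiased black-box algorithm needs $\Omega(n\log n)$ expected evaluations to maximize $|x|_1$ [LW12]. So the algorithm obtains the whole front for a constant multiple of the price of one end point. The constant given by our proof is very large, and we have not tried to reduce it.

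The proof has two parts. The first is standard.

**Lemma 2.** *Algorithm 1 with $N=6$ and any initial population reaches a spanning population in $O(n\log n)$ expected iterations, on OMM and on OJZJ$_k$ with constant $k\ge2$. On OMM, this bound also holds with probability $1-O(1/n)$.*

The second part is our main technical result.

**Lemma 3.** *Consider Algorithm 1 with $N=6$ and the classic crowding distance, on OMM or on OJZJ$_k$ with constant $k\ge2$. There are constants $C,\gamma>0$ with the following property. For every spanning population and every $v\in[k..n-k]$, an offspring with position $v$ is generated within the next $Cn$ iterations with probability at least $\gamma$.*

To explain the proof, write the six positions as

$$\ell\le a\le b\le c\le d\le r .$$

We call $G=[a,b]$ and $H=[c,d]$ the *active* intervals, and the other three empty intervals *inactive*. Let $\theta$ be the largest length of an inactive interval. A spanning population is *normal* if its *slack*

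$$\sigma=\min\{|G|,|H|\}-\theta$$

is non-negative.

An offspring lands close to its parent. By (1), each empty interval therefore gives two entries of the list a crowding distance close to its length. While the slack is large, the four inner survivors are those bordering $G$ and $H$. So $a$ and $c$ move right, $b$ and $d$ move left, and the slack decreases.

When the slack is used up, a small step by one end of the shorter active interval can eliminate its other end. The interval then *absorbs* a neighboring inactive interval and starts to shrink again. Both directions of absorption have constant probability. We may therefore prescribe any bounded sequence of these choices at the price of a constant factor in probability.

We first steer an arbitrary population to one in which $c$ lies in a certain window to the right of $n/2$. From there, one sequence of choices carries $a$ across $[k,0.31n]$. Another carries $b$ across $[0.31n,n/2]$. Symmetry gives the other half of the front. The details are in Appendices B and C.

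### Performance Guarantees for OJZJ$_k$

**Theorem 4.** *Let $k\ge2$ be constant. Consider Algorithm 1 with $N=6$, the classic crowding distance, and an arbitrary initial population, optimizing OJZJ$_k$. Then all positions in $[k..n-k]$ are generated within $O(n\log n)$ expected evaluations, and $E[F]=O(n^k)$. For a random initial population, $E[F]=\Theta(n^k)$.*

The runtime is thus determined by the two jumps to $0^n$ and $1^n$. The rest of the front contributes a lower-order term.

## 6 Using the Current Crowding Distance

The sweeps depend on a parent and its offspring being removed together. With the current crowding distance, removing one of them raises the value of the other. This is enough to keep an evenly spread population in place.

**Theorem 5.** *Let $N\ge4$ be constant. Consider Algorithm 1 with the current crowding distance, optimizing OMM. If the initial positions are $\lfloor in/(N-1)\rfloor$ for $i\in[0..N-1]$, then $F=n^{\Omega(n)}$ with probability $1-n^{-\Omega(n)}$. For a random initial population, $E[F]=n^{\Omega(n)}$.*

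The second claim follows from the first, since a random population has these positions with probability at least $2^{-Nn}$. It makes no statement about typical runs from a random population.

For $N=6$ and the evenly spread start, Theorems 1 and 5 compare two algorithms that differ only in whether crowding distances are recomputed. With high probability, their runtimes are $O(n\log n)$ and $n^{\Omega(n)}$.

## 7 Conclusion

We proved that Algorithm 1 with six individuals computes the front of OMM in asymptotically optimal time, and that of OJZJ$_k$ with constant $k$ in expected time $O(n^k)$. It needs no crossover, no growing population, and no reuse of the archive. On OMM, the guarantee fails with the current crowding distance. A selection rule that spreads the population well can therefore be a poor choice when the output is the archive.

We conjecture that Theorem 1 holds for every constant $N\ge6$. For even $N$, there are $N/2-1$ active intervals, and we have not found a way to steer more than two of them. Our proof also uses the fixed sorting and one offspring per parent. Independent sortings and tournament selection remain open.

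## A Mathematical Tools

In Appendices A to C, we have $N=6$ and use the classic crowding distance.

Let $J$ be the largest number of bits flipped in one of the six mutations of an iteration. It is independent of the past, and $\Pr[J\ge j]\le6/j!$.

For constant $u\ge0$, an individual with $\Omega(n)$ zeros flips exactly $u$ zeros and no ones with probability $\Omega(1)$. Let $\rho>0$ be a constant lower bound on this probability for $u=k+1$ and at least $0.3n$ zeros. Such a *standard move* always gives a Pareto-optimal offspring. The same holds with zeros and ones exchanged.

Every set of survivors that is consistent with the crowding distances is selected with probability at least $1/\binom{12}{6}$.

For $p\in[0,1]$, let $X$ and $Y$ be independent Poisson variables with means $p$ and $1-p$. Define

$$\varphi(p)=E[\max\{X-Y,0\}],\qquad T(s,t)=\int_s^t\frac{du}{\varphi(1-u)} .$$

By coupling, $\varphi$ is increasing and $2$-Lipschitz. Also, $\varphi(p)\le E[X]=p$.

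A solution of $z'=\varphi(1-z)$ takes time $T(s,t)$ to move from $s$ to $t$. A solution of $z'=-\varphi(z)$ takes the same time to move from $1-s$ to $1-t$.

**Lemma 6.** *We have*

$$\varphi(0.31)\ge0.17,\quad\varphi(0.618)\ge0.46,\quad\varphi(0.66)\ge0.51,\quad\varphi(0.77)\le0.67,\quad\varphi(0.928)\ge0.88,$$

*and the bounds in the last column of the following table hold.*

| $(s,t)$ | integral with $\psi$ in place of $\varphi$ | bound on $T(s,t)$ |
|---|---|---|
| $(0,\,0.22)$ | $0.270$ | $<0.28$ |
| $(0.48,\,0.56)$ | $0.254$ | $<0.28$ |
| $(0.52,\,0.62)$ | $0.373$ | $>0.28$ |
| $(0,\,0.31)$ | $0.418$ | in $(0.41,\,0.42)$ |
| $(0.52,\,0.625)$ | $0.396$ | $<0.41$ |
| $(0.52,\,0.688)$ | $0.717$ | $>0.70$ |

*Proof.* The event $X+Y=m$ has probability $1/(e\,m!)$, and conditional on it, $X$ is binomial with parameters $m$ and $p$. For $m=1,\dots,5$, the conditional expectations of $\max\{X-Y,0\}$ are

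$$p,\quad 2p^2,\quad 3p^2,\quad 8p^3-4p^4,\quad 10p^3-5p^4 .$$

These terms contribute

$$\psi(p)=\tfrac1e\left(p+\tfrac32p^2+\tfrac5{12}p^3-\tfrac5{24}p^4\right).$$

The remaining terms contribute at most $\frac1e\sum_{m\ge6}mp/m!\le0.01\,p/e$. Hence $\psi\le\varphi\le1.01\,\psi$, and evaluating $\psi$ gives the first five bounds.

The middle column lists the integrals of the rational function $1/\psi(1-u)$ to within $0.001$. Each $T(s,t)$ lies between this integral divided by $1.01$ and the integral itself. ∎

## B Population Dynamics

All populations in this section are spanning. The values $\ell$ and $r$ change only on OJZJ$_k$, when $0^n$ or $1^n$ is newly found. This has probability $O(n^{-2})$ per iteration. Our arguments span $O(n)$ iterations, so we count such a change as a failure of probability $o(1)$ and otherwise treat $\ell$ and $r$ as fixed.

### B.1 Single Iterations

**Lemma 7.** *Consider one iteration, and let $w=J+k$ and $h\ge0$. Let $[p,q]$ be an empty interval with $q-p>h+4w$. Suppose that at most one other empty interval is longer than $h$.*

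*Let $p'$ be the largest position among the parents at positions at most $p$ and their Pareto-optimal offspring. Define $q'$ symmetrically. Then the two list entries bordering $[p',q']$ survive, so $[p',q']$ is an empty interval of the next population.*

*Proof.* Call the interval between two consecutive list entries a *step*. By (1), the crowding distance of an inner entry is the total length of its two steps.

One of these two steps has length at most $w$. Indeed, if the parent or offspring of the entry is in the list, it lies within distance $J$. Otherwise the entry is a parent whose offspring is not Pareto-optimal, so it lies within distance $J+k$ of $\ell$ or $r$.

Each step lies in an empty interval of the parent population. All offspring inside such an interval lie within distance $J$ of one of its ends. So each empty interval contains at most one step longer than $J$.

An inner entry with crowding distance above $h+2w$ borders a step longer than $h+w$. There are at most two such steps, and hence at most four such entries. They all survive, together with the two outer entries. Finally, $[p',q']$ is a step of length at least $q-p-2J>h+2w$. ∎

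A *copy iteration* is one in which no bit is flipped. It has probability at least $4^{-6}$. In a copy iteration, each of the five empty intervals gives exactly two inner entries a crowding distance equal to its length.

So choose two longest empty intervals $[p_1,q_1]$ and $[p_2,q_2]$, listed from left to right, with ties resolved as we wish. With constant probability, the next population is $(\ell,p_1,q_1,p_2,q_2,r)$. We say that we *keep* these two intervals.

**Lemma 8.** *Repeatedly keeping two longest empty intervals leads to a normal population within five iterations.*

*Proof.* If the set of occupied positions does not change, the two kept intervals are still longest, so the new population is normal. Otherwise the number of occupied positions decreases, which can happen at most four times. ∎

Fix $\delta=10^{-4}$ and a constant integer $\Delta>k$ with

$$\frac1\rho\sum_{s>\Delta}\Pr[4(J+k)\ge s]\le\frac18 .\tag{2}$$

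**Lemma 9 (absorption).** *Consider a normal population. Let $B=[p,q]$ be an active interval with $\delta n\le|B|\le\theta+\Delta$. Let $[o,p]$ and $[q,z]$ be the adjacent inactive intervals, with $z-q\ge\Delta$. Suppose that $B$ is not longer than the other active interval, or that $p-o\le\theta/2$.*

*Then there is a $u\in[0..\Delta]$ such that the following holds with constant probability. Two iterations later, the population is normal, $B$ has been replaced by $[p+u,z]$, and the other four positions are unchanged. The mirrored statement holds as well.*

*Proof.* Let $m=\min\{|G|,|H|\}$. Put $u=\Delta$ if $p-o\le\theta/2$, and $u=|B|-\theta$ otherwise. In both cases,

$$|B|-u\le\theta,\qquad p+u-o\le m,\qquad p+u\in[k..n-k].$$

The parent at $p$ has at least $\delta n$ zeros. So with constant probability, its offspring has position $p+u$ and all other offspring are copies. The list then contains the consecutive positions

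$$o,\ o,\ p,\ p+u,\ q,\ q,\ z,\ z .$$

The entries $p$, $p+u$, and the first $q$ have crowding distances $p+u-o$, $|B|$, and $|B|-u$, respectively. All other entries have the same values as in a copy iteration.

Select the two outer entries, the two entries of the other active interval, and the entry $p+u$. These five have values at least $\theta$. Among the remaining entries, only $p$ can have a value above $\theta$. If it does, select it as the sixth survivor. Otherwise select the right entry of a longest inactive interval, which has value $\theta$ and is not at position $q$. This selection is consistent with the crowding distances, and it removes both entries at $q$.

Now $[p+u,z]$ is an empty interval of length at least $|B|\ge m$. The other active interval is unchanged, and all further empty intervals have length at most $m$. In the second iteration, we keep these two long intervals. The inactive intervals then have lengths $p+u-o\le m$, zero, and at most $\theta$. So the population is normal. ∎

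We say that $B$ *absorbs* $[q,z]$. If $z-q<\Delta$, absorbing means doing nothing, which has the same outcome up to an error of $\Delta$.

### B.2 Free Phases

A *free phase* starts from a normal population and ends as soon as $\sigma\le\Delta$. It may be empty. At its end, we call a shorter active interval *critical*.

**Lemma 10.** *Fix $v\in[0..n]$. With probability at least $1/2$, a free phase has all of the following properties.*

1. *It lasts at most $n$ iterations, and all its populations are normal.*
2. *With positions and time divided by $n$, the four inner positions stay within $o(1)$ of the solution of*
$$a'=\varphi(1-a),\quad b'=-\varphi(b),\quad c'=\varphi(1-c),\quad d'=-\varphi(d).\tag{3}$$
*The error bound is uniform in the starting population.*
3. *No iteration moves $a$ from below $v-\Delta$ to above $v$. If $v>0.31n$, no iteration moves $b$ from above $v+\Delta$ to below $v$.*

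*Proof.* Call an iteration *bad* if $4(J+k)\ge\sigma$. We stop the process at the first bad iteration.

In any other iteration, Lemma 7 applies to both $G$ and $H$ with $h=\theta$. The four entries it provides and the two outer entries are distinct. This is because two parents lie to the left of $G$, two between $G$ and $H$, and two to the right of $H$, counting the end points. So these six entries form the next population. Each end of $G$ and $H$ moves inward by between $0$ and $J$. The slack does not increase, and it stays positive.

A standard move of $a$ to the right shortens $G$, and a standard move of $d$ to the left shortens $H$. So each iteration decreases the slack or is bad with probability at least $\rho$. The expected number of iterations that start with a given slack $s$ is thus at most $1/\rho$. By (2), a bad iteration occurs with probability at most $1/8$.

The same argument applies with the distance to $v$ in place of the slack. It shows that each of the two events excluded in item 3 has probability at most $1/8$.

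We turn to item 2. With probability $1-o(1)$, we have $J\le\ln n$ throughout the first $n$ iterations. Each inactive interval grows with probability at least $\rho$ per iteration. For the middle one, note that $c-b\le n/3$ implies $b\ge n/3$ or $c\le2n/3$. Hence, with probability $1-o(1)$, all three are longer than $\ln n$ after $\lceil\ln^2n\rceil$ iterations, unless the process has stopped. During this time, the positions move by $O(\ln^3n)$.

From then on, each of $a,b,c,d$ moves only through its own offspring. For $a$ or $c$ at position $i$, the increment is $\max\{X-Y,0\}$ with independent $X\sim\mathrm{Bin}(n-i,1/n)$ and $Y\sim\mathrm{Bin}(i,1/n)$. By Poisson approximation, its mean is $\varphi(1-i/n)+O(1/n)$. Its variance is $O(1)$.

By Kolmogorov's inequality, the partial sums of the centered increments stay below $n^{2/3}$ in absolute value for $n$ iterations, with probability $1-o(1)$. Since $\varphi$ is Lipschitz, Gronwall's inequality bounds the deviation from (3) by $O(n^{-1/3})$. The argument for $b$ and $d$ is symmetric.

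Finally, normality requires $a\le k+n/3$. As $\varphi(2/3)>1/2$, equation (3) would violate this before $n$ iterations have passed, which gives item 1. The total failure probability is at most $3/8+o(1)$. ∎

### B.3 Plans

A goal is *reachable* from a class of populations if, from each of them, it is attained within $O(n)$ iterations with probability $\Omega(1)$, with uniform constants. By the Markov property, reachability is transitive.

From now on, positions and time are divided by $n$ unless $n$ is written explicitly. The inactive intervals then have lengths

$$a\ \text{(left)},\qquad x=c-b\ \text{(middle)},\qquad y=1-d\ \text{(right)},$$

up to $o(1)$. In a normal population, $\theta=\max\{a,x,y\}\le1/3$. A critical interval has length $\theta+o(1)$.

A *plan* alternates free phases with absorptions by the critical interval. It prescribes which neighbor is absorbed and when to stop. A plan is *valid* if, when all its steps succeed as in Lemmas 9 and 10, it stops within time $2$ and absorbs only intervals of length at least $\delta$.

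The sum $|G|+|H|$ lies in $[0,1]$. It decreases at rate at most $4$ under (3), and each absorption of a valid plan raises it by at least $\delta-o(1)$. So a valid plan has at most $10/\delta$ absorptions. This has two consequences.

- A valid plan is carried out successfully with constant probability.
- Its accumulated errors are $o(1)$. In particular, an end that is never eliminated follows (3) throughout, up to $o(1)$.

All inequalities that we need for validity hold with a constant margin, so we omit the $o(1)$ terms when analyzing plans.

## C Runtime Guarantees for OMM and OJZJ$_k$

### C.1 Reaching a Good Starting Population

If one active interval covers the middle of the front, the other may become critical while both its neighbors are tiny. The next lemma leaves this situation without prescribing what that other interval does.

**Lemma 11.** *Consider normal populations with an active interval $M\supseteq[0.34n,0.66n]$. From these, a normal population with $c=0.34\pm o(1)$ or $b=0.66\pm o(1)$ is reachable.*

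*Proof.* We use unscaled positions. Write $M=[p,q]$ and

$$s=|M|-\min\{p-\ell,\ r-q\}.$$

One side of $M$ is a single inactive interval, so $s\ge0$ initially. Let the algorithm run until $p\ge0.34n$, or $q\le0.66n$, or $s\le\Delta$.

Before that, put $h=\max\{\min\{p-\ell,r-q\},\,0.2n\}$. No empty interval on the shorter side of $M$ is longer than $h$. The other side has length at most $0.34n$, so it contains at most one such interval. Moreover, $|M|-h\ge\min\{s,0.12n\}$. Hence Lemma 7 applies to $M$ whenever $4(J+k)<s$ and $J\le\ln n$.

In such iterations, $s$ stays positive and does not increase, and a standard move of $p$ decreases it. We argue as in Lemma 10, using Markov's inequality for the duration. With probability at least $1/2$, the run stops within $O(n)$ iterations and consists only of such iterations. At its end, $s\ge0$, $p\le0.34n+\ln n$, and $q\ge0.66n-\ln n$.

Now apply Lemma 8. In each of its iterations, no interval on the shorter side is longer than $M$, and at most one on the other side is. So we can always keep $M$, and it is active in the resulting normal population.

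If $p\ge0.34n$, then $M=H$ because $a\le k+n/3$, and we are done. The case $q\le0.66n$ is symmetric.

Otherwise $s\le\Delta$, and by symmetry we may assume $M=G$. Then

$$|H|\ge\theta\ge p-\ell\ge|M|-\Delta\ge0.32n-\Delta .$$

So $q\le0.68n+\Delta$, and the middle interval has length at most $0.04n+3\Delta\le\theta/2$. By the mirrored Lemma 9, we can let $M$ absorb the left interval. Afterward $p=\ell$. If now $q\le0.66n$, we are done.

If not, we repeat the run above. While $q>0.66n$, its own offspring moves $q$ left by at least $0.51-o(1)$ per iteration in expectation. So with probability $1-o(1)$, these moves bring $q$ down to $0.66n$ within $0.04n$ iterations. During this time, $p$ advances by at most the total number of flipped bits, so $p\le0.25n$ with probability $1-o(1)$. Hence $s\ge q-2p>\Delta$ throughout. With constant probability, the second run therefore ends with $q\le0.66n$, and we apply Lemma 8 as before. ∎

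Call a normal population *good* if $G$ is critical and $0\le T(0.52,c)\le0.28$, up to $o(1)$. By Lemma 6, this implies $c\in[0.52,0.62]$.

**Lemma 12.** *A good population is reachable from all spanning populations.*

*Proof.* **Step 1.** Suppose first that the population is normal with $c\in[0.34,0.52]$. We use the following plan.

- If $H$ is critical, it absorbs the right interval.
- If $G$ is critical and $c<0.52$, it absorbs the longer of its two neighbors.
- If $G$ is critical and $c\ge0.52$, we stop.

As long as $c\le0.62$, a critical $H$ has $y=1-c-\theta\ge0.38-1/3>\delta$. A critical $G$ has $a+x=c-\theta\ge0.34-1/3>2\delta$. The end $c$ is never eliminated, and it moves with speed at least $0.17$. Let $t_0$ be the time at which it reaches $0.52$. By Lemma 6, $c<0.62$ until time $t_0+0.28$, and this time is less than $2$.

Suppose that the plan has not stopped by time $t_0+0.28$. Then $G$ has absorbed nothing since $t_0$. At time $t_0$, we had $a\ge0$ and $b\le0.52$. Since $T(0,0.22)<0.28$ and $T(0.48,0.56)<0.28$, we now have $a>0.22$ and $b<0.44$. Thus $|G|<a$, which contradicts normality. So the plan is valid and stops in a good population.

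**Step 2.** Suppose next that the population is normal with $b\in[0.48,0.66]$. The mirror image of Step 1 leads to a critical $H$ with $b\in[0.38,0.48]$. We let $H$ absorb the middle interval. Then $c=b$, and Step 1 applies.

**Step 3.** From an arbitrary spanning population, we first reach a normal one by Lemma 8. If $b<0.48$ and $c>0.52$, we run one free phase and let the critical interval absorb the middle interval, so that $b=c$.

In all cases, we now have $c\le0.52$ or $b\ge0.48$. If neither Step 1 nor Step 2 applies, then $c<0.34$ or $b>0.66$. Since $a\le1/3$ and $d\ge2/3$, an active interval then contains $[0.34,0.66]$. Lemma 11 leads to a population covered by Step 1 or Step 2. ∎

### C.2 The Two Sweeps

In a good population, $|G|\ge c/3>\delta$, so $G$ can absorb either neighbor. The two choices lead to the two sweeps. In both lemmas, the constants do not depend on $v$.

**Lemma 13.** *Let $v\in[k..0.31n]$. From good populations, a population with an individual at an unscaled position in $[v-2\Delta,v]$ is reachable.*

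*Proof.* If $v\le2\Delta$, the individual at $\ell$ qualifies. Otherwise let $G$ absorb the left interval. The unscaled position of $a$ is then below $2\Delta<v$.

From then on, each critical interval absorbs its right neighbor. We stop once $a>0.31$. Neither $a$ nor $c$ is eliminated, so $a$ reaches $0.31$ at time $t^*=T(0,0.31)\in(0.41,0.42)$.

Since the starting population was good, the solution of (3) satisfies $T(0.52,c(t^*))\in(0.41,0.70)$. By Lemma 6, $c(t^*)\in(0.625,0.688)$. Both $c-a$ and $1-c$ decrease under (3). So up to time $t^*$,

$$0.315\le c-a\le0.62,\qquad 0.312\le1-c\le0.48 .$$

Normality gives $x\le(c-a)/2\le0.31$ and $y\le(1-c)/2\le0.24$. Together with $a\le0.31$, this yields $\theta\le0.31$.

A critical $G$ thus has $x=c-a-\theta\ge0.005$. A critical $H$ has $y=1-c-\theta\ge0.002$. So the plan is valid.

The end $a$ passes $v$ during this plan. An absorption moves it by at most $\Delta$ unscaled positions. By item 3 of Lemma 10, it therefore visits $[v-\Delta,v]$. ∎

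**Lemma 14.** *Let $0.31n<v\le n/2$. From good populations, a population with an individual at an unscaled position in $[v,v+\Delta]$ is reachable.*

*Proof.* Let $G$ absorb the middle interval, so that $b=c\in[0.52,0.62]$. From then on, a critical $G$ absorbs the left interval, and a critical $H$ absorbs the longer of its two neighbors. We stop once $b<0.31$.

The end $b$ is never eliminated. It moves left with speed at least $0.17$, so the plan stops within time $2$. A critical $H$ has $x+y=1-b-\theta\ge0.38-1/3>2\delta$. For $G$, we claim that

$$\max\{x,y\}<b-0.001\quad\text{as long as }b\ge0.31.\tag{4}$$

A critical $G$ has $a=b-\max\{a,x,y\}$. So (4) gives $a=b/2$ or $a\ge0.001$, and the plan is valid.

To prove (4), note that $x+y+|H|=1-b\le0.69$ and $x,y\le|H|$. Whenever $H$ absorbs one neighbor, the other therefore has length at most $0.23$.

Suppose that (4) first fails at time $t_1$. Then one of $x,y$ is at least $0.309$, and so is $|H|$. The other is at most $0.69-2\cdot0.309=0.072$.

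*Case 1: $y\ge0.309$ and $x\le0.072$.* Then $c=1-y-|H|\le0.382$. Since $c$ started at $0.52$ or more, $H$ has absorbed the middle interval. Let $t_0$ be the last time at which it did so. Then $y(t_0)\le0.23$.

Between $t_0$ and $t_1$, we have $c\le0.382$. So $x$ grows with speed

$$\varphi(b)+\varphi(1-c)\ge\varphi(0.31)+\varphi(0.618)\ge0.63 .$$

Hence $t_1-t_0\le0.072/0.63<0.115$. While $y\ge0.23$, it grows with speed $\varphi(1-y)\le0.67$. Thus $y(t_1)\le0.23+0.67\cdot0.115<0.308$, a contradiction.

*Case 2: $x\ge0.309$ and $y\le0.072$.* The length $x$ grows with speed $\varphi(b)+\varphi(1-c)\le b+1-c=1-x$. It started at $0$, so the plan has run for time at least $0.309$.

While $y\le0.072$, it grows with speed at least $0.88$. So $H$ absorbed the right interval at some time $t_0\ge t_1-0.082$, and $x(t_0)\le0.23$. While $x\ge0.23$, it grows with speed at most $0.77$. Thus $x(t_1)\le0.23+0.77\cdot0.082<0.3$, a contradiction.

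This proves (4). The end $b$ passes $v$ during the plan. As in Lemma 13, it visits $[v,v+\Delta]$. ∎

### C.3 Proof of Lemma 3

By symmetry, let $v\le n/2$. By Lemmas 12 to 14, within $O(n)$ iterations and with constant probability, one of the following appears:

- a parent at most $2\Delta$ positions to the left of $v$, which has at least $n/2$ zeros;
- a parent at most $\Delta$ positions to the right of $v$, which has at least $0.31n$ ones.

In both cases, its next offspring has position $v$ with constant probability. ∎

### C.4 Proof of Lemma 2

Either the whole first front survives, or its two outer entries do. So the best value of each objective never decreases.

If this value is $j<n$, then on both benchmarks at least $n-j$ single-bit flips improve it. An improvement thus has probability at least $(n-j)/(en)$ per iteration. Summing the waiting times, both objectives reach a value of at least $n$ within $O(n\log n)$ expected iterations.

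On OMM, the population is now spanning. The tail bound is Lemma 2 of [DKW25]. For $N\ge4$, any initial population, and one mutation per parent, it states that $0^n$ and $1^n$ are present after $2en\ln n$ iterations with probability at least $1-2/n$.

On OJZJ$_k$, the population now always contains a position in $\{0,k\}$ and a position in $\{n-k,n\}$. Every individual that is not Pareto-optimal is strictly dominated by one of these two. So the number of Pareto-optimal parents never decreases, and a copy iteration doubles it, up to six. A spanning population follows after $O(1)$ further expected iterations. ∎

### C.5 Proofs of Theorems 1 and 4

By Lemma 2, the population becomes spanning, and it then stays spanning. Consider the next $\lceil2\gamma^{-1}\ln n\rceil$ blocks of $Cn$ iterations. By Lemma 3, a fixed $v\in[k..n-k]$ is missed in all blocks with probability at most $n^{-2}$. So all these positions are generated with probability $1-O(1/n)$. Repeating the argument after a failure gives $O(n\log n)$ iterations in expectation. Each iteration costs six evaluations.

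This proves the upper bounds for OMM. The lower bound follows from [LW12]: the runtime depends only on positions, the variation is unary and unbiased, and $1^n$ must be generated.

On OJZJ$_k$, a spanning population without $1^n$ has $r=n-k$. The offspring of this parent is $1^n$ with probability at least $n^{-k}/e$. The case of $0^n$ is symmetric, so $E[F]=O(n^k)$.

For the lower bound, a random initial population has all positions in $[k..n-k]$ with probability $1-o(1)$. Such positions strictly dominate every individual that is not Pareto-optimal. So all parents have positions in $[k..n-k]$ until $0^n$ or $1^n$ is generated. Each offspring is one of these two strings with probability at most $2n^{-k}$, which gives $E[F]=\Omega(n^k)$. ∎

## D Proof of Theorem 5

We use unscaled positions. Let

$$g=\frac n{N-1},\qquad L=\Big\lfloor\frac n{20N^3}\Big\rfloor,\qquad h_i=2L\,i(N-1-i)\quad(i\in[0..N-1]).$$

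Then $h_i\le g/40$ and $L\le g/320$. For inner indices $i$, we have $(h_{i-1}+h_{i+1})/2=h_i-2L$.

Call positions $x_0<\dots<x_{N-1}$ *balanced* if $|x_i-ig|\le h_i$ for all $i$. Then $x_0=0$, $x_{N-1}=n$, and neighbors are between $0.95g$ and $1.05g$ apart. The initial population of the theorem is balanced.

We show that the population stays balanced as long as no mutation flips more than $L$ bits. In that case, the list consists of $N$ consecutive pairs, each made of a parent and its offspring.

Suppose that every pair still has a member. Then each complete pair has a member with crowding distance at most $1.05g+2L$. The last member of a pair has crowding distance at least $1.9g-2L$, which is larger. So the $N$ removals take exactly one member from each pair. The outer entries at $0$ and $n$ survive.

Suppose that an inner $x_i$ is replaced by $x_i+u$ with $0<u\le L$. Let $p\le x_{i-1}+L$ and $q\le x_{i+1}+L$ be the neighbors of this pair at the time of the removal. Since $x_i$ was removed, (1) gives $x_i+u-p\le q-x_i$. Hence

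$$x_i+u\le\frac{p+q+u}2\le\frac{x_{i-1}+x_{i+1}}2+\frac{3L}2\le ig+h_i-\frac L2 .$$

Also, $x_i+u>x_i\ge ig-h_i$. Moves to the left are symmetric, so the new population is balanced.

The position $\lfloor g/2\rfloor$ is more than $L$ away from every individual of a balanced population. It is therefore not generated before some mutation flips more than $L$ bits. A single mutation does so with probability at most $1/L!$.

Hence $F\ge\sqrt{L!}=n^{\Omega(n)}$ with probability at least $1-1/\sqrt{L!}$. A random initial population is balanced with probability at least $2^{-Nn}$. So $E[F]\ge2^{-Nn}\,n^{\Omega(n)}=n^{\Omega(n)}$. ∎
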